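# The Pass Complexity of Denoising with Near-Isometric Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising with a generative prior projects an observation onto the range of a generator $G:\mathbb R^s\to\mathbb R^d$. Latorre, Eftekhari and Cevher proposed projecting in the norm that bounds the noise, and identified smoothness and near-isometry as the relevant properties of $G$. We determine how many forward and backward passes this takes from a Euclidean warm start. For every symmetric norm, we find the best approximation ratio attainable with $k\le cs$ passes, up to a universal constant. The algorithm is deterministic, and the lower bound covers randomized methods. With distortion $K$ and small curvature, a factor of two takes $\Theta(\min\{s,K^{2/3}d^{1/3}\})$ passes in $\ell_\infty$ and $\Theta(\min\{s,Kd^{1/3}\})$ in $\ell_1$. The standard primal-dual bound is $O(K\sqrt d)$ for both. Curvature adds an error floor, which in $\ell_\infty$ takes exponentially many passes to cross.

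## 1 Introduction

Generative priors are used to solve inverse problems [Bora et al., 2017] and to remove adversarial perturbations [Samangouei et al., 2018]. Latorre et al. [2019] developed a linearized ADMM for such tasks and analyzed it for smooth, near-isometric generators. Their leading non-smooth application replaces the Euclidean projection with

$$\underset{w,z}{\text{minimize}}\ \ \|w-y\|\qquad\text{subject to}\ \ w=G(z),\tag{1}$$

where $\|\cdot\|$ is the $\ell_\infty$-norm. They add a small quadratic term for the analysis, and measure the cost of an iteration in passes through the network.

Near-isometry is a Euclidean property, while the objective of (1) is not Euclidean. This raises a question: *once a near-isometric generator has been fitted in $\ell_2$, how many more passes does it take to fit it in another norm?*

A **pass** takes vectors $z,v,u$ and returns $G(z)$, $DG(z)v$ and $DG(z)^\top u$. Algorithms access $G$ only through passes, and other computation is not counted. We answer the question for every **symmetric** norm, meaning every norm invariant under permutations and sign changes of the coordinates. There are three contributions.

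**1. Algorithm:** We give a primal-dual method that also spends passes on individual pixels. When the accumulated step at a pixel becomes large, the method learns the corresponding row of the Jacobian, and that pixel stops accumulating. A multilevel version of this rule handles the latent variable without a logarithmic loss.

**2. Optimization guarantees:** The error after $k$ passes is governed by how far the norm is from Euclidean on *block-constant* vectors. Standard bounds involve its distance from Euclidean on all of $\mathbb R^d$, which can be polynomially larger.

**3. Lower bounds:** No randomized algorithm improves the approximation ratio by more than a universal constant. This holds jointly in the norm, the dimension, the distortion, the curvature and the number of passes.

## 2 Algorithm

Let $z_0$ be a warm start within Euclidean distance $r$ of the desired latent vector. After one pass and a translation, we may assume $z_0=0$ and $G(0)=0$. Let $J=DG(0)$ have singular values in $[\iota,\kappa]$, and put $K=\kappa/\iota$. Linearizing (1) and eliminating $w$ gives

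$$\min_{\|z\|_2\le r}\ \max_{\|\lambda\|_*\le1}\ \mathcal L(z,\lambda):=\langle\lambda,Jz-y\rangle,\tag{2}$$

where $\|\cdot\|_*$ is the dual norm.

The algorithm maintains a subspace $V\subset\mathbb R^s$ on which $J$ is known, and a subspace $U\subset\mathbb R^d$ on which $J^\top$ is known. One pass adds a vector to each. Let $P$ and $P'$ project orthogonally onto $V^\perp$ and $U^\perp$, and set $N=P'JP$. The matrix $J-N$ is known. Hence no passes are needed to solve the convex-concave problem

$$\min_{\|z\|_2\le r}\ \max_{\|\lambda\|_*\le1}\ \langle\lambda,(J-N)z-y\rangle+\frac{\kappa}{2\rho}\|Pz\|_2^2-\frac{\kappa\rho}{2}\|P'\lambda\|_2^2,\tag{3}$$

where $\rho>0$ is a penalty weight.

**Levels.** Pixels are related to latent directions by the pseudoinverse $J^+=(J^\top J)^{-1}J^\top$. We expand it into pieces that can be applied exactly.

Let $q=\lceil K\rceil$. There is a polynomial $f$ of degree $q$ with $f(0)=1$ and $|f|\le1/2$ on $[\iota^2,\kappa^2]$, since the rescaled Chebyshev polynomial achieves $2\big(\frac{K-1}{K+1}\big)^q\le2e^{-2}$. Define

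$$R=f(J^\top J),\qquad M_j=R^j(I-R)J^+,\qquad \beta_j=2^{1-j}/\iota\qquad(j\ge0).$$

Then $\|R\|_{\rm op}\le1/2$ and $\|M_j\|_{\rm op}\le\beta_j$. Because $(1-f(t))/t$ is a polynomial, a product with $M_j$ or $M_j^\top$ takes at most $2(j+1)q-1$ passes. For a run of $T$ iterations, let $L$ be the number of integers $j\ge0$ with $2^jq\le T$.

> **Algorithm 1** (primal-dual method with pixel freezing)
>
> **Input:** observation $y$, radius $r$, penalty weight $\rho$, iteration count $T$.
>
> Set $\theta=0$, $\phi=0$, $U=\{0\}$ and $V=\operatorname{span}\{M_jy:0\le j<L\}$. For $t=1,\dots,T$:
>
> 1. Let $(z_t,\lambda_t)$ be a saddle point of (3).
> 2. Set $g_t=\frac\kappa\rho Pz_t-N^\top\lambda_t$ and $h_t=\kappa\rho P'\lambda_t+Nz_t$. If both vanish, return $z_t$.
> 3. Set $\sigma_t=(\rho\|g_t\|_2^2+\|h_t\|_2^2/\rho)^{-1/2}$.
> 4. Update $\theta\gets\theta+\sigma_t\sqrt\rho\,g_t$ and $\phi\gets\phi+\sigma_th_t/\sqrt\rho$. Add $g_t$ to $V$ and $h_t$ to $U$.
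> 5. For each $i$ with $|\phi_i|\ge1$, add $e_i$ to $U$.
> 6. For each $j<L$ such that $2^jq$ divides $t$, and each $i$ with $|(M_j^\top\theta)_i|\ge\beta_j\sqrt{2^jq}$, add $M_je_i$ to $V$.
>
> **Return** $\hat z=\sum_t\sigma_tz_t\big/\sum_t\sigma_t$.

Steps 5 and 6 skip vectors that were added earlier. All later increments are orthogonal to the added vectors, so the corresponding entries of $\phi$ and $M_j^\top\theta$ never change again. We call these entries *frozen*.

## 3 Optimization Guarantees

The first two assumptions are those placed on the generator by Latorre et al. [2019]. The parameters $\iota,\kappa,\nu,\epsilon$ are known to the algorithm. The letters $c,C$ denote positive universal constants.

**Assumption 1 (strong smoothness).** For all $z,z'$,
$$\|G(z')-G(z)-DG(z)(z'-z)\|_2\le\tfrac\nu2\|z'-z\|_2^2.$$

**Assumption 2 (near-isometry).** For all $z,z'$,
$$\iota\|z'-z\|_2\le\|G(z')-G(z)\|_2\le\kappa\|z'-z\|_2.$$

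The norm enters through two sequences. For $1\le k\le d$, let $X_k$ be the space of vectors that are constant on each of $\lfloor d/k\rfloor$ consecutive blocks of $k$ coordinates and vanish on the remaining coordinates. Set

$$a_k=\max_{x\in X_k\setminus\{0\}}\frac{\|x\|_2}{\|x\|},\qquad b_k=\max_{x\in X_k\setminus\{0\}}\frac{\|x\|}{\|x\|_2}.$$

Since $X_1=\mathbb R^d$, we have $a_k\le a_1$ and $b_k\le b_1$.

**Assumption 3 (noise level and warm start).** There is a $z^\natural$ with
$$\|G(z^\natural)-y\|\le\epsilon,\qquad\|z^\natural-z_0\|_2\le r:=2a_1\epsilon/\iota.$$

The second inequality follows from the first when $G(z_0)$ is a Euclidean projection of $y$ onto the range of $G$. In that case both $G(z_0)$ and $G(z^\natural)$ lie within Euclidean distance $a_1\epsilon$ of $y$. We call an instance *admissible* if it satisfies Assumptions 1–3.

The next result, proved in Appendix A, shows why it helps to keep the entries of a vector small.

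**Proposition 1.** *For $x\in\mathbb R^d$ and $1\le j,k\le d$,*
$$\|x\|\le b_k\big(\sqrt k\|x\|_\infty+\|x\|_2\big),\qquad\|x\|_*\le a_k\big(\sqrt k\|x\|_\infty+\|x\|_2\big),\tag{4}$$
$$b_j\le\big(1+\sqrt{k/j}\big)b_k,\qquad a_j\le\big(1+\sqrt{k/j}\big)a_k.\tag{5}$$

Both main theorems are stated in terms of

$$\boxed{\ \mathcal E(k)=\frac{K\,a_{\lceil k/K\rceil}\,b_k}{k}+\chi,\qquad\chi=\frac{\nu\epsilon\,a_1^2\,b_1}{\iota^2}.\ }$$

**Theorem 1 (upper bound).** *Let $1\le T\le d$ and $m=\lceil T/q\rceil$, and take*
$$\rho=\frac{32a_m\epsilon+\nu r^2\mathbf 1_{T\ge q}}{3\iota b_T}.$$
*On every admissible instance, Algorithm 1 makes at most $28T$ passes and returns $\hat z$ with*
$$\|G(\hat z)-y\|\le\|G(z^\natural)-y\|+\epsilon\Big(\frac{192Ka_mb_T}{T}+28\chi\Big).\tag{6}$$
*Consequently, for every $1\le k\le d$, $k$ passes suffice to achieve $\|G(\hat z)-y\|\le\epsilon(1+C\mathcal E(k))$.*

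**Theorem 2 (lower bound).** *Suppose that $s\le d/4$, $1\le k\le cs$ and $\nu r\le\sqrt{\kappa^2-\iota^2}$. For every randomized algorithm making $k$ passes, there is an admissible instance on which*
$$\|G(\hat z)-y\|\ge c\,\epsilon\,(1+\mathcal E(k))$$
*with probability at least $3/4$. Moreover:*

1. *For $\ell_\infty$, the right-hand side can be replaced by $\epsilon(1+c\,\mathcal E(k))$.*
2. *For $\ell_p$ with $2\le p\le\infty$, these bounds hold for all $1\le k\le e^{s/8}/8$ if $\mathcal E(k)$ is replaced by $\chi$.*

The proofs are in Appendices B and C. In the range of Theorem 2, the optimal approximation ratio is therefore $\Theta(1+\mathcal E(k))$.

**Rate:** Standard Euclidean primal-dual analysis of (2) gives the term $Ka_1b_1/k$. Algorithm 1 replaces $b_1$ by $b_k$ and $a_1$ by $a_{\lceil k/K\rceil}$. The indices differ because a row of $J$ costs one pass, while even a rough column of $J^+$ costs about $K$. Theorem 2 shows that this asymmetry is unavoidable.

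**Curvature:** Algorithm 1 linearizes $G$ only once. In the worst case, evaluating the Jacobian at other points gains at most a constant factor. The restriction on $\nu$ in Theorem 2 loses nothing when $K\ge2$. At its endpoint $\chi$ is already of order $Ka_1b_1$, a ratio that $z_0$ itself achieves.

**Latent dimension:** With $s$ passes one can learn $J$ and solve (2) exactly, which removes the first term of $\mathcal E$. The range $k\le cs$ is thus optimal up to the constant.

**Scope:** These are oracle bounds. Algorithm 1 stores $O(Td)$ numbers and solves a convex-concave problem at each iteration, so we make no claim about running time. The lower bound does not apply to methods that inspect the weights of the network.

## 4 Related Work

Latorre et al. [2019] give linear convergence to a neighborhood of a solution when the objective has a strongly convex part. They do not determine the cost of a prescribed accuracy in (1), and our proofs do not use their theorem. Other results on inverting generators concern random weights [Hand and Voroninski, 2018] or the computational hardness of general ReLU networks [Lei et al., 2019].

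For bilinear problems such as (2), the classical rate is $1/k$ [Nemirovski, 2004; Nesterov, 2005; Chambolle and Pock, 2011]. It is optimal over general convex domains [Ouyang and Xu, 2021]. Xin and Deng [2026] show that accelerated smoothing is optimal among deterministic methods for $\ell_p$ regression, $1\le p<2$, under a spectral-norm bound. Our gain for $p<2$ comes from the additional lower bound on the singular values.

The closest algorithmic result is by Karmarkar, O'Carroll and Sidford [2026], who solve ball–simplex games to accuracy $\delta$ with $\widetilde O(\delta^{-2/3})$ matrix-vector products. For a linear generator and the $\ell_\infty$-norm, their theorem already implies our upper bound up to logarithmic factors. Solving proximal subproblems against a learned low-rank model is also central to their method. Lower bounds for these games are due to Kornowski and Shamir [2024] and, for randomized methods, Wu and Fang [2026]. Those bounds do not impose near-isometry. Loginov et al. [2026] obtain the rate $\widetilde O(1/k^2)$ for monotone problems on $\ell_1$ balls with Euclidean regularity. Theorems 1 and 2 treat every symmetric norm, have no logarithmic gap, and determine the dependence on distortion and curvature.

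The exponents $1/3$ and $(p-2)/(3p-2)$ in Section 5 are familiar from reweighted least squares [Christiano et al., 2011; Adil et al., 2019]. Those methods solve a newly weighted linear system at each step. That is a stronger oracle, under which $d$ can even be replaced by $s$ [Jambulapati et al., 2022]. Lee et al. [2013] used a fixed projection for maximum flow.

Several proof ingredients have precedents. Step 2 is a forward-backward-forward correction [Tseng, 2000]. The allocation of work across levels follows the idea of multilevel Monte Carlo [Giles, 2008]. Hiding a bump is a classical argument [Nemirovski and Yudin, 1983]. Lemma 5 uses a two-sided form of the hidden Haar property of Dereziński, Epperly and Meyer [2026], which we apply to the sign of the determinant.

## 5 Examples

**Denoising in $\ell_p$.** Put $\gamma=|1/2-1/p|$. For $p\ge2$ we have $a_k\asymp d^\gamma$ and $b_k=k^{-\gamma}$. For $p\le2$ the two expressions are exchanged. Suppose that $s\le d/4$ and that $\chi$ is below a small constant. The number of passes needed for $\|G(\hat z)-y\|\le2\epsilon$ is then, up to universal constants, the minimum of $s$ and the last column below.

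| Norm | Standard primal-dual bound | Optimal |
|---|---|---|
| $\ell_\infty$ | $K\sqrt d$ | $K^{2/3}d^{1/3}$ |
| $\ell_p$, $p\ge2$ | $Kd^{1/2-1/p}$ | $K^{2p/(3p-2)}\,d^{(p-2)/(3p-2)}$ |
| $\ell_p$, $p\le2$ | $Kd^{1/p-1/2}$ | $K\,d^{(2-p)/(2+p)}$ |
| $\ell_1$ | $K\sqrt d$ | $K\,d^{1/3}$ |

**Adversarial noise.** In $\ell_\infty$, the optimal relative excess error is
$$\Theta\Big(\frac{K\sqrt d}{k^{3/2}}+\frac{\nu\epsilon d}{\iota^2}\Big).$$
The same perturbation has Euclidean norm at most $\sqrt d\,\epsilon$, so the floor for Euclidean denoising is only $\nu\epsilon\sqrt d/\iota^2$. Take $K=2$ and $d^{-1}\ll\nu\epsilon/\iota^2\ll d^{-1/2}$. Reaching twice the noise budget then takes $O(1)$ passes in $\ell_2$ and $e^{\Omega(s)}$ passes in $\ell_\infty$.

**Regression without reweighting.** Let $G$ be the inclusion into $\mathbb R^d$ of the column space of an arbitrary matrix. A pass is then one unweighted least-squares solve, and one such solve supplies the warm start. Given the optimal value to within a constant factor, (6) solves $\ell_\infty$ regression to relative accuracy $\delta$ with $O(d^{1/3}\delta^{-2/3})$ solves of this single system. The count is optimal whenever it is at most $cs$ and $s\le d/4$.

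## A Proof of Proposition 1

A symmetric norm is monotone in the absolute values of the coordinates, and its dual is symmetric. We may assume $x_1\ge\dots\ge x_d\ge0$.

The first $k$ coordinates of $x$ form a vector of norm at most $b_k\sqrt k\|x\|_\infty$. Let $w\in X_k$ equal $x_{ik}$ on block $i$. Then $\|w\|_2\le\|x\|_2$, and $w$ dominates $(x_{k+1},\dots,x_d,0,\dots,0)$ coordinatewise. The remaining coordinates therefore have norm at most $b_k\|x\|_2$. This proves the first half of (4).

The orthogonal projector onto $X_k$ is an average of signed permutations, so it contracts $\|\cdot\|$. Hence
$$\max_{x\in X_k\setminus\{0\}}\frac{\|x\|_*}{\|x\|_2}=\max_{x,w\in X_k\setminus\{0\}}\frac{\langle x,w\rangle}{\|x\|_2\|w\|}=a_k.$$
The second half of (4) is thus the first half applied to the dual norm. Finally, every $x\in X_j$ has $\|x\|_\infty\le\|x\|_2/\sqrt j$, so (4) implies (5). ∎

## B Proof of Theorem 1

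We use two lemmas, proved in Appendices D and E. In both, $\theta$ and $\phi$ denote the final values.

**Lemma 3.** *Suppose that $A,B>0$ satisfy $\langle\theta,z^\natural\rangle\le A$, $\|\phi\|\le B$ and $\rho=A/B$. Then*
$$\|J\hat z-y\|\le\|Jz^\natural-y\|+2\kappa AB/T^2.$$

**Lemma 4.** *Algorithm 1 makes at most $28T$ passes, including the initial evaluation of $G(z_0)$. Moreover, $\|\phi\|_\infty\le2$ and $\|\phi\|_2\le\sqrt T$, and for every $j<L$,*
$$\|M_j^\top\theta\|_\infty\le2\beta_j\sqrt{2^jq}.$$
*Finally, $\|\theta\|_2\le\sqrt T$.*

By Lemma 4 and (4), we have $\|\phi\|\le B:=3\sqrt T\,b_T$.

To bound $\langle\theta,z^\natural\rangle$, write $y-Jz^\natural=x+x'$, where $x=y-G(z^\natural)$ and $x'=G(z^\natural)-Jz^\natural$. Then $\|x\|\le\epsilon$ and $\|x'\|_2\le\nu r^2/2$. Since $\sum_{j<L}M_j=(I-R^L)J^+$,
$$z^\natural=\sum_{j<L}M_jy-\sum_{j<L}M_jx-(I-R^L)J^+x'+R^Lz^\natural.\tag{7}$$
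We pair $\theta$ with each of the four terms.

The first term contributes zero, because each $M_jy$ lies in $V$ from the start.

The second and third terms vanish unless $T\ge q$, in which case $mq\le2T$. Lemma 4 and (4) then give
$$\|M_j^\top\theta\|_*\le a_m\beta_j\big(2\sqrt{2^jqm}+\sqrt T\big)\le8\cdot2^{-j/2}a_m\sqrt T/\iota.$$
Summing over $j$, the second term contributes at most $28a_m\epsilon\sqrt T/\iota$. The third contributes at most $\nu r^2\sqrt T/\iota$, since $\|(I-R^L)J^+\|_{\rm op}\le2/\iota$.

For the fourth term, $2^L>T/q$ implies $2^L\ge m$, and (5) implies $a_1\le2ma_m$. Its contribution is at most $2^{-L}r\sqrt T\le4a_m\epsilon\sqrt T/\iota$.

Altogether,
$$\langle\theta,z^\natural\rangle\le A:=\frac{\sqrt T}{\iota}\big(32a_m\epsilon+\nu r^2\mathbf 1_{T\ge q}\big),$$
and the penalty weight in the theorem equals $A/B$. We have $b_T\le b_1$, and $K\le T$ whenever $T\ge q$. Lemma 3 therefore yields
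$$\|J\hat z-y\|\le\|Jz^\natural-y\|+\frac{192Ka_mb_T}{T}\epsilon+6b_1\nu r^2.$$
Both $\hat z$ and $z^\natural$ lie in the Euclidean ball of radius $r$, where $\|G(z)-Jz\|\le b_1\nu r^2/2$. Since $7b_1\nu r^2=28\chi\epsilon$, this proves (6).

For a budget of $k\ge28$ passes, take $T=\lfloor k/28\rfloor$. Then $k\le56T$ and $\lceil k/K\rceil\le112m$, so (5) turns (6) into the last claim. For $k<28$, return $z_0$. Its error is at most $\epsilon+b_1\kappa r=\epsilon(1+2Ka_1b_1)$, and (5) applies again. ∎

## C Proof of Theorem 2

By rescaling the latent variable, we may assume $\iota=1$ and $\kappa=K$. It suffices to prove a separate lower bound for each of the three terms of $1+\mathcal E(k)$. For the constant term, let $G$ be a coordinate embedding, and let $y$ be a vector of norm $\epsilon$ supported on the other coordinates.

The second term needs three lemmas, proved in Appendices F–H. Put $O^\pm=\{Q\in O(n):\det(-Q)=\pm1\}$, each equipped with normalized Haar measure.

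**Lemma 5.** *Let $n\ge3$, and let $Q$ be uniform on $O^+$.*

1. *With probability at least $0.95$, the system $(I-Q)z=e_1$ is solvable and its shortest solution $z^*$ has $\|z^*\|_2\le10\sqrt n$.*
2. *If an algorithm makes at most $n-2$ products with $Q$ or $Q^\top$, then with probability at least $0.95$ its output $z$ satisfies $\|(I-Q)z-e_1\|_2\ge1/(20\sqrt n)$.*

We set $z^*=0$ when the system is not solvable.

**Lemma 6.** *Let $n\ge C$ and $K\ge1$. There are a number $\alpha\ge cK$, an integer $m\le\min\{n,C(1+n/K)\}$ and a random matrix $S\in\mathbb R^{m\times n}$ such that, with probability at least $0.96$, we have $\|Sz^*\|_2\le20\|z^*\|_2$ and*
$$\|z\|_2^2\le\alpha^2\|(I-Q)z\|_2^2+\|Sz\|_2^2\le K^2\|z\|_2^2\qquad\text{for all }z.$$
*Either $S=(I+Q)/2$, or $S$ is independent of $Q$.*

**Lemma 7.** *Let $m\le n\le d/8$. There are linear Euclidean isometries $E:\mathbb R^n\to\mathbb R^d$ and $F:\mathbb R^m\times\mathbb R^m\to\mathbb R^d$, supported on disjoint sets of at most $d/4$ coordinates each, with the following properties.*

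1. *Every $x\in\mathbb R^n$ satisfies $\|Ex\|\ge c\,b_{8n}\|x\|_2$.*
2. *For every $x\in\mathbb R^m$ there is an $x'$ with $\|x'\|_2\le C\|x\|_2$ and $\|F(x,x')\|\le C\|x\|_2/a_{8m}$.*

### C.1 The term that decreases with $k$

Take $n=C_0k$ for a large universal integer $C_0$. Since $k\le cs$ and $s\le d/4$, we may assume $2n\le s$ and $8n\le d$. Write $z=(z',z'',z''')\in\mathbb R^n\times\mathbb R^m\times\mathbb R^{s-n-m}$, and let $H$ copy $z'''$ to coordinates used by neither $E$ nor $F$. Define
$$G(z)=\alpha E(I-Q)z'+F(Sz',z'')+Hz''',\qquad y=\alpha\tau Ee_1,\qquad z_0=0,$$
where $\tau=c_1\epsilon a_{8m}/\sqrt n$ and $c_1$ is a small universal constant.

Suppose the events of Lemma 5(1) and Lemma 6 hold. Then $G$ is linear and satisfies Assumption 2. Apply Lemma 7(2) to $x=\tau Sz^*$, and put $z^\natural=(\tau z^*,x',0)$. The residual at $z^\natural$ is $F(x,x')$, so
$$\|G(z^\natural)-y\|\le C\tau\sqrt n/a_{8m}\le\epsilon,\qquad\|z^\natural\|_2\le C\tau\sqrt n\le r.$$
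The instance is therefore admissible.

The observation $y$ does not depend on $Q$. Each pass can be simulated with three products with $Q$ or $Q^\top$, and $3k\le n-2$. Apply Lemma 5(2) to $\hat z'/\tau$, followed by Lemma 7(1). With probability at least $0.95$, the residual of $\hat z$ on the support of $E$ has norm at least
$$\frac{c\,\alpha\tau\,b_{8n}}{\sqrt n}\ \ge\ c\,\epsilon\,\frac{Ka_{8m}b_{8n}}{n}\ \ge\ c\,\epsilon\,\frac{Ka_{\lceil k/K\rceil}b_k}{k}.$$
The last step uses (5), with $8n\le Ck$ and $8m\le C\lceil k/K\rceil$. By monotonicity, the full residual is at least as large.

With probability at least $0.86$, the instance is admissible and this bound holds. Averaging gives a fixed admissible instance on which the bound holds with probability at least $3/4$.

### C.2 The curvature term

Let $d'=\lfloor d/4\rfloor\ge d/8$. Keep the $d'$ largest coordinates of a vector attaining $a_1$ and normalize. This gives a vector $u$ with $\|u\|_2=1$ and $\|u\|\le3/a_1$. Split a vector attaining $b_1$ into eight pieces of at most $d'$ coordinates, and normalize the piece of largest norm. This gives a vector $h$ with $\|h\|_2=1$ and $\|h\|\ge b_1/8$. Place $u$ and $h$ on disjoint sets of $d'$ coordinates.

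A random signed permutation $u'$ of the $d'$ coordinates of $u$ satisfies $\mathbb E\langle u',w\rangle^2\le1/d'$ for every Euclidean unit vector $w$. By Markov's inequality, we can greedily choose $n=8k\le d'/4$ such vectors $u_1,\dots,u_n$ with pairwise inner products at most $1/2$.

Let $J:\mathbb R^s\to\mathbb R^d$ be a linear isometry whose range contains every $u_i$ and vanishes on the support of $h$. Set
$$\ell=\frac{a_1\epsilon}{3},\qquad z_i=\ell J^\top u_i,\qquad\eta=\frac{\nu\ell^2}{32},\qquad\psi(z)=\eta\Big(1-\frac{4\|z\|_2^2}{\ell^2}\Big)_+^2.$$
Differentiation shows that $\nabla\psi$ is $\nu$-Lipschitz and that $\|\nabla\psi\|_2\le\nu\ell/8\le\sqrt{K^2-1}$. Consider
$$G_i(z)=Jz+\psi(z-z_i)h,\qquad y=\eta h,\qquad z_0=0.$$
Since $h$ is orthogonal to the range of $J$, Assumptions 1 and 2 hold. Assumption 3 holds with $z^\natural=z_i$, because $G_i(z_i)-y=\ell u_i$ and $\|z_i\|_2=\ell\le r$.

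The open balls of radius $\ell/2$ about $z_1,\dots,z_n$ are disjoint. Outside ball $i$, the map $G_i$ and its Jacobian agree with those of $z\mapsto Jz$. Fix the algorithm's random choices and run it on this linear map. Its queries and its output meet at most $k+1\le n/4$ balls.

For every other $i$, the run on $G_i$ is identical, and the residual on the support of $h$ is $-\eta h$. Its norm is at least $\eta b_1/8\ge c\epsilon\chi$. Averaging over $i$ proves the bound.

### C.3 The two refinements

For $\ell_p$ with $p\ge2$, change the choice of $u_i$ in C.2. Use normalized sign vectors that are constant on each of $s$ blocks of length $\lfloor d/(2s)\rfloor$, and let $h$ be a coordinate vector outside these blocks. Then $\|u_i\|\le2/a_1$ and $\|h\|=b_1$, and all $u_i$ lie in one $s$-dimensional space. By Hoeffding's inequality, a greedy choice gives at least $e^{s/8}$ such vectors with pairwise inner products at most $1/2$. The argument of C.2 therefore applies for $1\le k\le e^{s/8}/8$.

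For $\ell_\infty$, note that the constructions above need only $s\le d/2$. Carry them out in dimension $\lfloor d/2\rfloor$, which changes $\mathcal E(k)$ and $\chi$ by constant factors. Each construction has a fixed coordinate set $\mathcal I$ on which the residual at $z^\natural$ vanishes and the residual of the output is large. Replace $G$ and $y$ by
$$\tfrac1{\sqrt2}(G,-G)\qquad\text{and}\qquad\tfrac1{\sqrt2}(y,-y)+\epsilon(\mathbf 1_{\mathcal I},\mathbf 1_{\mathcal I}),$$
appending a zero coordinate if $d$ is odd. The instance remains admissible. A residual entry of size $t$ in $\mathcal I$ now produces an entry of size $\epsilon+t/\sqrt2$. This gives the additive form of both bounds. ∎

## D Proof of Lemma 3

The optimality conditions for (3) say that, for all feasible $(z,\lambda)$,
$$\langle J^\top\lambda_t+g_t,z-z_t\rangle\ge0,\qquad\langle Jz_t-y-h_t,\lambda-\lambda_t\rangle\le0.$$
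Consequently,
$$\mathcal L(z_t,\lambda)-\mathcal L(z,\lambda_t)\le\langle g_t,z\rangle+\langle h_t,\lambda\rangle-D_t,\tag{8}$$
where
$$D_t=\langle g_t,z_t\rangle+\langle h_t,\lambda_t\rangle=\frac\kappa\rho\|Pz_t\|_2^2+\kappa\rho\|P'\lambda_t\|_2^2.$$
If $g_t$ and $h_t$ both vanish, then $z_t$ solves (2) and the lemma follows.

Otherwise, expand $\sigma_t^{-2}$. The cross terms $\pm2\kappa\langle\lambda_t,Nz_t\rangle$ cancel, leaving
$$\sigma_t^{-2}=\kappa D_t+\rho\|N^\top\lambda_t\|_2^2+\|Nz_t\|_2^2/\rho\le2\kappa D_t.$$
Put $\Sigma=\sum_t\sigma_t$. By Cauchy–Schwarz,
$$\sum_t\sigma_tD_t\ge\frac1{2\kappa}\sum_t\frac1{\sigma_t}\ge\frac{T^2}{2\kappa\Sigma}.$$

Take $z=z^\natural$, and choose $\lambda$ with $\mathcal L(\hat z,\lambda)=\|J\hat z-y\|$. The weighted sum of the linear terms in (8) is
$$\rho^{-1/2}\langle\theta,z^\natural\rangle+\rho^{1/2}\langle\phi,\lambda\rangle\le2\sqrt{AB}.$$
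Averaging (8) with weights $\sigma_t/\Sigma$ gives
$$\|J\hat z-y\|-\|Jz^\natural-y\|\le\frac{2\sqrt{AB}}{\Sigma}-\frac{T^2}{2\kappa\Sigma^2}\le\frac{2\kappa AB}{T^2}.$$
The last step maximizes a quadratic in $1/\Sigma$. ∎

## E Proof of Lemma 4

The increments of $\theta$ have Euclidean norm at most one. They are mutually orthogonal, because each lies in $V^\perp$ and is then added to $V$. So $\theta$ moves by at most $\sqrt n$ over any $n$ iterations. The same holds for $\phi$, which proves both Euclidean bounds.

An entry of $\phi$ is frozen as soon as its absolute value reaches one, so it never exceeds two. Each frozen entry contributes at least one to $\|\phi\|_2^2\le T$. Hence at most $T$ entries are frozen.

Fix $j<L$ and put $\tau_j=\beta_j\sqrt{2^jq}$. Between consecutive checks at level $j$, and after the last one, an entry of $M_j^\top\theta$ moves by at most $\tau_j$. An entry left unfrozen at a check has absolute value below $\tau_j$. No entry therefore exceeds $2\tau_j$. Since $\|M_j^\top\theta\|_2^2\le\beta_j^2T$, at most $n_j:=T/(2^jq)$ entries are frozen.

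Level $j$ involves one initial vector, at most $n_j$ checks and at most $n_j$ frozen entries. Each costs at most $2(j+1)q$ passes, including any addition to $V$. Since $n_j\ge1$, all levels together cost at most
$$\sum_{j<L}3n_j\cdot2(j+1)q\le6T\sum_{j\ge0}(j+1)2^{-j}=24T.$$
Steps 2, 4 and 5 each cost at most $T$ passes in total, and evaluating $G(z_0)$ costs one more. ∎

## F Proof of Lemma 5

We first show that fewer than $n$ products reveal nothing about the determinant of a Haar matrix $Q\in O(n)$. Fix the algorithm's random choices.

The transcript determines $Q$ on a subspace $D$, spanned by the forward queries and the answers to the transposed queries. Conditionally on the transcript, the restriction $D^\perp\to(QD)^\perp$ is a uniformly random isometry. This follows by induction. A new product reveals at most the image or preimage of one unit vector determined by the past, and a uniform isometry conditioned on that value is uniform on the orthogonal complements.

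After at most $n-1$ products, $D^\perp\ne\{0\}$. Composing $Q$ with the reflection along a unit vector of $D^\perp$ preserves the conditional law and reverses the determinant. The transcript therefore has the same distribution under $O^+$ and $O^-$.

Now let $Q'$ be uniform on $O^-$. Since $\det(-Q')=-1$, the matrix $Q'$ has eigenvalue $1$. Choose a unit vector $v$ uniformly from this eigenspace. By conjugation invariance, $v$ is uniform on the sphere. The density of $v_1$ is at most $\sqrt{n/(2\pi)}$, so
$$|v_1|\ge\frac1{20\sqrt n}\qquad\text{with probability at least }0.95.\tag{9}$$

For part 1, the matrix $Q=(I-2e_1e_1^\top)Q'$ is uniform on $O^+$ and satisfies $(I-Q)v=2v_1e_1$. Thus $v/(2v_1)$ is a solution, and (9) bounds its length.

For part 2, every $z$ satisfies $\langle v,(I-Q')z-e_1\rangle=-v_1$. By (9), the claimed residual bound holds under $O^-$. One extra product makes the algorithm's residual a function of its transcript, so the bound also holds under $O^+$. ∎

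## G Proof of Lemma 6

Let $K_0$ be a large universal constant. For $K\le K_0$, take $\alpha=1/2$, $m=n$ and $S=(I+Q)/2$. The parallelogram law shows that the middle expression in the lemma equals $\|z\|_2^2$, and $\|S\|_{\rm op}\le1$.

For $K>K_0$, take $\alpha=K/4$, $m=\lceil C_1(1+n/K)\rceil$ and $S=2\Gamma/\sqrt m$. Here $\Gamma$ is a standard Gaussian $m\times n$ matrix independent of $Q$. We choose $C_1$ large first, and then $K_0$ and $n$ large enough that $m\le n$. We use two standard facts.

- On either component of $O(n)$, a Haar matrix almost surely has at most two real eigenvalues. The others form pairs $e^{\pm i\omega}$, and the expected counting measure of the angles $\omega\in(0,\pi)$ has density at most $n/\pi$. This is read off from the trigonometric kernels in Meckes [2019, Chapter 3].
- For a closed subset $\Omega$ of the unit sphere, let $w(\Omega)=\mathbb E\sup_{z\in\Omega}\langle g,z\rangle$, where $g$ is standard Gaussian. Each of the bounds $\min_{z\in\Omega}\|\Gamma z\|_2\ge\sqrt{m-1}-w(\Omega)-t$ and $\|\Gamma\|_{\rm op}\le\sqrt m+\sqrt n+t$ holds with probability at least $1-e^{-t^2/2}$. These follow from Gordon [1988] and Gaussian concentration.

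Put $Z=I+\alpha^2(I-Q)^\top(I-Q)$. The first fact gives
$$\mathbb E\operatorname{tr}Z^{-1}\le2+\frac{2n}\pi\int_0^\pi\frac{d\omega}{1+2\alpha^2(1-\cos\omega)}=2+\frac{2n}{\sqrt{1+4\alpha^2}}\le2+\frac{4n}K.$$

Let $\Omega$ be the set of unit vectors with $\alpha\|(I-Q)z\|_2\le1$. The lower inequality in the lemma is immediate for unit vectors outside $\Omega$. On $\Omega$ we have $z^\top Zz\le2$, so $w(\Omega)^2\le2\operatorname{tr}Z^{-1}$ if $\Omega$ is nonempty. By Markov's inequality, this is at most $800(1+n/K)$ with probability at least $0.99$.

For large $C_1$, the second fact then gives $\min_{z\in\Omega}\|Sz\|_2\ge1$, except with further probability $0.01$. This proves the lower inequality.

With probability at least $0.99$, we also have $\|S\|_{\rm op}\le6\sqrt{n/m}\le6\sqrt K$. The upper inequality follows, since $K^2/4+36K\le K^2$ for $K\ge48$.

Finally, $\mathbb E[\|Sz^*\|_2^2\mid Q]=4\|z^*\|_2^2$, so $\|Sz^*\|_2\le20\|z^*\|_2$ with probability at least $0.99$. A union bound completes the proof. ∎

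## H Proof of Lemma 7

Choose $w\in X_{8n}$ attaining $b_{8n}$, scaled so that $\|w\|_2=\sqrt{8n}$. Let $w^{(i)}$ retain the $i$-th coordinate of every block of $w$. These $8n$ vectors have disjoint supports and Euclidean norm one, and they are permutations of each other.

Define $E_0\xi=\sum_{i\le2n}\xi_iw^{(i)}$. This is a Euclidean isometry on $\mathbb R^{2n}$, supported on at most $d/4$ coordinates. The norm $\xi\mapsto\|E_0\xi\|$ is symmetric. Averaging over permutations and using monotonicity,
$$\frac{\|\xi\|_1}{2n}\|E_0\mathbf 1\|\le\|E_0\xi\|\le\|\xi\|_\infty\|E_0\mathbf 1\|.$$
Also $\|w\|/4\le\|E_0\mathbf 1\|\le\|w\|$.

The same construction, applied to a vector attaining $a_{8m}$, gives an isometry $F_0$ on $\mathbb R^{2m}$. Permute its output coordinates so that its support is disjoint from that of $E_0$. We obtain
$$\|E_0\xi\|\ge\frac{b_{8n}\|\xi\|_1}{\sqrt{8n}},\qquad\|F_0\xi\|\le\frac{\sqrt{8m}\,\|\xi\|_\infty}{a_{8m}}.\tag{10}$$

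By Kashin [1977], for every $n$ there is an orthogonal matrix $[W_n\ W_n']$, with $W_n\in\mathbb R^{2n\times n}$, such that $\|W_nx\|_1\ge c_0\sqrt n\|x\|_2$ for all $x$. Here $c_0>0$ is universal. Taking $E=E_0W_n$ proves part 1.

For part 2, fix $x\in\mathbb R^m$. The functional $W_mv\mapsto\langle x,v\rangle$ has norm at most $\|x\|_2/(c_0\sqrt m)$ with respect to $\ell_1$. By Hahn–Banach, there is a $\xi\in\mathbb R^{2m}$ with
$$W_m^\top\xi=x,\qquad\|\xi\|_\infty\le\frac{\|x\|_2}{c_0\sqrt m}.$$
Write $\xi=W_mx+W_m'x'$. Then $\|x'\|_2\le\|\xi\|_2\le\sqrt2\|x\|_2/c_0$. By (10), the isometry $F(x,x')=F_0(W_mx+W_m'x')$ has the required property. ∎
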